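\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hyp}{Hypothesis}
\newtheorem{prob}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\LARGE\bf Graded Inactivation in a Collective Migration Model with Arbitrary Control Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the collective migration model studied by Piccoli, Pouradier Duteil and Scharf, each of $N$ agents divides its attention between a target velocity and the rest of the group, and the total attention paid to the target is at most $M$. For constant interaction, those authors described the optimal controls when $N=2$ or $M=1$, and found that it can be optimal to start with no control at all (``Inactivation'').

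We treat the same problem for all $N\ge2$ and $0<M\le N$, assuming as they do that the initial mean velocity differs from the target. For the final cost, the optimal final velocities are unique and are reached by a \emph{staircase} control: leaders are recruited in a fixed order, and the total control increases through values in $\{0,1,\dots,\lceil M\rceil-1,M\}$. Outside an explicit family of data, all optimal controls are staircases with the same switching times, and these times are the unique admissible solution of $\lceil M\rceil$ explicit equations. We find the exact horizon beyond which Inactivation can occur. For $M<N$ we give a necessary and sufficient condition for full control to be optimal, and the sharp bound on the relative gain over full control, which is $M/N$ when $M$ is an integer. For integral costs with a positive $C^1$ log-concave weight, the optimal control is unique and is again a staircase. With the weight $e^{\rho t}$, Inactivation occurs for some data and horizon if and only if $\rho>1$. Finally, for the final cost and long enough horizons, Inactivation occurs on an open set of data for every Cucker--Smale interaction kernel.
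\end{abstract}

\section*{Introduction}

A group on the move can keep to a route even though few of its members attend to that route, because the others align with their companions. The alignment mechanism is commonly described by the model of Cucker and Smale \cite{CS}, and the separation of a migrating group into \emph{leaders} and \emph{followers} is discussed in \cite{GC,Leonard}. From the point of view of control, one would like to know which agents should lead, and when. Questions of this kind have been studied for sparse additive controls \cite{CFPT} and for mean-field models with transient leadership \cite{AAMS}; see \cite{survey} for a survey.

Piccoli, Pouradier Duteil and Scharf \cite{PPS} posed the question for the \emph{collective migration model}
\begin{equation}\label{model}
\begin{cases}
\dot x_i=v_i\\[2pt]
\dot v_i=\alpha_i(V-v_i)+(1-\alpha_i)\dfrac1N\displaystyle\sum_{j=1}^N\psi(x_j-x_i)(v_j-v_i)
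\end{cases}
\qquad i\in\{1,\dots,N\}.
\end{equation}
Here $x_i,v_i\in\R^d$, the vector $V$ is the target velocity, and the controls $\alpha_i\in[0,1]$ satisfy $\sum_i\alpha_i\le M$. One minimizes $\tilde\V=\frac1N\sum_i|v_i-V|^2$, either at a final time $T$ or integrated over $[0,T]$. As in \cite{PPS}, we take $\psi\equiv1$, except in Section~\ref{sec:kernel}.

For the final cost, \cite{PPS} treats two agents with any $M$, and any number of agents with $M=1$. In the second case the main result is an Inactivation Principle \cite[Theorem 5.3]{PPS}, named after a phenomenon in the control of arm movements \cite{Berret}: an optimal control vanishes on an interval $[0,\delta]$, possibly trivial, and has full strength afterwards. A sufficient condition for $\delta=0$ is given, and otherwise $\delta$ is found by numerical minimization. Simulations there suggest that Inactivation is rare and brings little. For the integral cost and $M=1$ it is proved never to occur. The case $M<1$ is noted to be similar. For $M>1$ and $N>2$ the problem is left open, with the expectation that periods of partial control will appear \cite[Remark 5.5]{PPS}. The survey \cite{survey} also reports the case $M=1$, and we know of no later solution of the remaining cases.

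We determine the structure of the optimal controls for all $N$ and $M$. Our main result is a \emph{Graded Inactivation Principle} for the final cost (Theorem~\ref{th:main}). It is optimal to turn the agents into leaders in decreasing order of their projected velocities, until the bound $M$ is reached or time runs out. The $\lceil M\rceil$ switching times are common to all optimal controls and are characterized by explicit equations. The only exception to this last statement is a family of data, described completely in Proposition~\ref{prop:exc}, for which a trivial lower bound on the cost is attained.

Several consequences are new even for $M=1$. For $M<N$ we obtain a necessary and sufficient condition for full control to be optimal, and for $M\le1$ a scalar equation which determines $\delta$. Inactivation occurs for some initial data if and only if
\[
T>\frac{N}{N-M'}\ln\frac N{M'},\qquad M'=\min\{M,N-1\}.
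\]
For integer $M<N$, the optimal control improves on the best full-strength control by a fraction smaller than $M/N$, and this constant is sharp.

We then consider the costs $\int_0^T\varrho\,\tilde\V\,dt$ with $\varrho$ positive, $C^1$ and log-concave. The optimal control is unique and has the same staircase form. The weights $e^{\rho t}$ connect the two opposite behaviors found in \cite{PPS}, and we show that the transition takes place at $\rho=1$. We also prove that, for non-exceptional data, the staircase of the final cost is stable under $C^1$-small perturbations of $\psi$. This gives Inactivation for $\psi(x)=(1+|x|^2)^{-\beta}$, with any $\beta>0$, on an open set of initial data. We do not solve the problem for general kernels and general data.

The reduction to scalar variables, the exchange argument of Lemma~\ref{lem:order} and the use of ordered covectors come from \cite{PPS}. The additional ingredient is a convexity property which makes the maximum principle sufficient. It is an instance of Arrow's sufficiency argument \cite{SS}, and a related use of conic constraints on state and control appears in \cite{PR}. The way the control is shared among the agents has classical analogues in preemptive scheduling \cite{McN,MC}.

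Section~\ref{sec:gen} sets up the problems, and Section~\ref{sec:pmp} proves that the maximum principle characterizes optimal controls. The final cost is treated in Section~\ref{sec:final}, integral costs in Section~\ref{sec:int}, and non-constant kernels in Section~\ref{sec:kernel}. The exceptional data are analyzed in the Appendix.

\section{Cost functions and preliminary observations}\label{sec:gen}

Throughout, $N\ge2$, $0<M\le N$ and $T>0$. For $p\in\R^N$ we write $\bar p=\frac1N\sum_ip_i$, and we call $p$ \emph{ordered} if $p_1\ge\dots\ge p_N$. We put $\one=(1,\dots,1)$ and $s^\pm=\max\{\pm s,0\}$, entry by entry for vectors. Let
\[
n=\lceil M\rceil,\qquad \theta=1-\frac MN,\qquad w_i=\min\{1,(M-i+1)^+\}.
\]
Thus $w_i=1$ for $i<n$, $0<w_n\le1$, $w_i=0$ for $i>n$, and $\sum_iw_i=M$. The set $\U_M$ of controls consists of the measurable maps from $[0,T]$ to
\[
A=\Big\{a\in[0,1]^N\ \Big|\ \sum_ia_i\le M\Big\}.
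\]
A control has \emph{full strength} at time $t$ if $\sum_i\alpha_i(t)=M$. We denote by $\U_{FS}$ the set of controls which have full strength almost everywhere.

\subsection{Reduced dynamics}

A change of frame gives $V=0$. With $\psi\equiv1$ we then have $\dot v_i=-v_i+(1-\alpha_i)\bar v$ and $\dot{\bar v}=-\bar\alpha\,\bar v$, where $\bar v$ is the mean velocity. If $\bar v(0)=0$ the control has no effect, so we exclude this case.

\begin{hyp}\label{hyp1}
$\bar v(0)\ne0$.
\end{hyp}

Following \cite{PPS}, let $\mathbf e=\bar v(0)/|\bar v(0)|$ and $\xi_i=\ip{v_i}{\mathbf e}$. The mean velocity stays parallel to $\mathbf e$, and $v_i-\xi_i\mathbf e$ is $e^{-t}$ times its initial value for every control. Hence $\tilde\V$ differs from $\V=\frac1N\sum_i\xi_i^2$ by a term independent of the control. We shall work with
\[
y=e^t\xi,\qquad m=\bar y,\qquad y^0=\xi(0),\qquad m_0=m(0)=|\bar v(0)|>0.
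\]
In these variables
\begin{equation}\label{dyn}
\dot y=m\,(\one-\alpha),\qquad \dot m=(1-\bar\alpha)\,m,\qquad \V=\tfrac1Ne^{-2t}|y|^2 .
\end{equation}
In particular every $y_i$ is nondecreasing, and $m_0e^{\theta t}\le m(t)\le m_0e^t$. We label the agents so that the following holds.

\begin{hyp}\label{hyp2}
The vector $y^0$ is ordered.
\end{hyp}

\subsection{Minimization problems}

\begin{prob}\label{pb:final}
Minimize $\V(T)$ over $\U_M$.
\end{prob}

\begin{prob}\label{pb:int}
Minimize $\int_0^T\varrho(t)\V(t)\,dt$ over $\U_M$, where $\varrho\in C^1([0,T])$ is positive and $\dot\varrho/\varrho$ is nonincreasing.
\end{prob}

The integral cost of \cite{PPS} is the case $\varrho\equiv1$. Up to a constant factor, both costs are of the form
\[
J(\alpha)=\int_{[0,T]}|y|^2\,d\nu .
\]
For Problem~\ref{pb:final}, $\nu$ is the unit mass at $T$. For Problem~\ref{pb:int}, $d\nu=\omega\,dt$ with $\omega(t)=\varrho(t)e^{-2t}$.

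\begin{defn}\label{def:stair}
Let $0\le\tau_1\le\dots\le\tau_n\le T$. A control is a \emph{staircase} with switching times $\tau=(\tau_1,\dots,\tau_n)$ if the following holds for almost every $t$:
\begin{itemize}
\item if $t<\tau_n$, then $\alpha_i(t)=1$ for those $i<n$ with $\tau_i<t$, and $\alpha_i(t)=0$ for all other $i$;
\item if $t>\tau_n$, then $\alpha$ has full strength at time $t$.
\end{itemize}
\end{defn}

The total strength of a staircase is the nondecreasing function $\sum_{i\le n}w_i1_{\{t>\tau_i\}}$. We say that \emph{Inactivation} occurs if some optimal control vanishes on an initial interval of positive length. A staircase vanishes on such an interval exactly when $\tau_1>0$.

\subsection{The minimized Hamiltonian}

For $p\in\R^N$ define the Lipschitz functions
\[
\sigma(p)=\max_{a\in A}\ip ap,\qquad h(p)=\frac1N\min_{a\in A}\ip{\one-a}{p}=\bar p-\frac{\sigma(p)}N .
\]

\begin{lemma}\label{lem:lp}
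Let $p\in\R^N$, and let $a\in A$ satisfy $\ip ap=\sigma(p)$.
\begin{itemize}
\item[(i)] If $p_i<0$, then $a_i=0$. If $p_i>p_j$ and $a_j>0$, then $a_i=1$.
\item[(ii)] If at least $n$ entries of $p$ are positive, then $\sum_ia_i=M$. Otherwise $a_i=1$ whenever $p_i>0$.
\item[(iii)] If $p$ is ordered, then $\sigma(p)=\sum_iw_ip_i^+$. If moreover $h(p)\ge0$, then either $p_n>0$, or $h(p)=0$ and $p_n=\dots=p_N=0$.
\end{itemize}
\end{lemma}

\begin{proof}
If (i) or the first claim of (ii) failed, we could increase $\ip ap$ by lowering one entry of $a$, by moving weight from $a_j$ to $a_i$, or by raising one entry. If at most $n-1<M$ entries of $p$ are positive, then $\sigma(p)=\sum_ip_i^+$, which gives the second claim of (ii). The formula in (iii) follows by assigning the available weight to the largest positive entries. Finally, if $p$ is ordered and $p_n\le0$, then $Nh(p)=-\sum_ip_i^-$. In that case $h(p)\ge0$ forces $h(p)=0$ and $p_N\ge0$.
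\end{proof}

\section{Pontryagin's maximum principle}\label{sec:pmp}

We use two classical results, for systems which are $C^1$ in the state and affine in the control, with bounded trajectories and a compact convex control set \cite{BP,Pont}. First, an optimal control exists (Filippov's theorem). Second, when the final state is free, an optimal control minimizes almost everywhere the Hamiltonian $H=\ip{p}{\text{dynamics}}+\text{running cost}$. Here $-\dot p$ is the gradient of $H$ with respect to the state, and $p(T)$ is the gradient of the final cost.

For the cost $\frac12J$, the Hamiltonian is $\bar y\,\ip{p}{\one-\alpha}$, with the extra term $\frac\omega2|y|^2$ in Problem~\ref{pb:int}. Since $\bar y>0$, the minimization condition is
\begin{equation}\label{max}
\ip{\alpha(t)}{p(t)}=\sigma(p(t))\qquad\text{for almost every }t .
\end{equation}
Then $\frac1N\ip p{\one-\alpha}=h(p)$, and the adjoint equation with its final condition becomes
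\begin{equation}\label{cov}
p(t)=\int_{[t,T]}y\,d\nu-c(t)\one,\qquad \dot c=h(p),\qquad c(T)=0 .
\end{equation}
For any continuous path $y$, system \eqref{cov} has a unique solution $p$, which is of class $C^1$. We call it the \emph{covector} of $y$. A control is \emph{extremal} if it satisfies \eqref{max} with the covector of its own trajectory.

Although \eqref{dyn} is bilinear, the condition $\dot y\in\bar y(\one-A)$ is convex in $(y,\dot y)$ on the region $\bar y>0$. This is the reason for the next result.

\begin{prop}\label{prop:suff}
Let $\alpha^*$ be extremal, with trajectory $y^*$ and covector $p$. For every $\alpha\in\U_M$, with trajectory $y$ and mean $m$,
\begin{equation}\label{gap}
J(\alpha)-J(\alpha^*)=\int_{[0,T]}|y-y^*|^2\,d\nu+2\int_0^Tm\,\big(\sigma(p)-\ip\alpha p\big)\,dt .
\end{equation}
Consequently a control is optimal if and only if it is extremal. In Problem~\ref{pb:final}, all optimal controls have the same final state and the same covector. In Problem~\ref{pb:int}, the optimal control is unique up to null sets.
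\end{prop}

\begin{proof}
Let $z=y-y^*$, and let $m^*$ be the mean of $y^*$. We use Fubini's theorem and then integrate by parts, with $z(0)=0$ and $c(T)=0$:
\[
\int_{[0,T]}\ip{y^*}{z}\,d\nu=\int_0^T\ip{p+c\one}{\dot z}\,dt=\int_0^T\Big(\ip p{\dot z}-Nh(p)(m-m^*)\Big)dt .
\]
By \eqref{dyn} and \eqref{max},
\[
\ip p{\dot y}=m\big(Nh(p)+\sigma(p)-\ip\alpha p\big),\qquad \ip p{\dot y^*}=m^*Nh(p).
\]
The last integrand therefore equals $m(\sigma(p)-\ip\alpha p)$. Expanding $|y^*+z|^2$ gives \eqref{gap}.

Both terms on the right of \eqref{gap} are nonnegative, so $\alpha^*$ is optimal. Any other optimal control has $y=y^*$ on the support of $\nu$, and hence the same covector. In Problem~\ref{pb:int} the support is $[0,T]$, and $\alpha=\one-\dot y/m$ is determined by $y$.
\end{proof}

\begin{lemma}\label{lem:order}
In Problem~\ref{pb:final}, the optimal final state is ordered. In Problem~\ref{pb:int}, the optimal trajectory is ordered at all times, and $y_i(s)=y_j(s)$ implies $y_i=y_j$ on $[s,T]$.
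\end{lemma}

\begin{proof}
Suppose that $y_i(s)=y_j(s)$ along an optimal trajectory. Exchanging $\alpha_i$ and $\alpha_j$ on $[s,T]$ exchanges $y_i$ and $y_j$ on that interval and leaves the cost unchanged. By uniqueness, $y_i(T)=y_j(T)$ in Problem~\ref{pb:final}, and $y_i=y_j$ on $[s,T]$ in Problem~\ref{pb:int}. The claims on the order follow from Hypothesis~\ref{hyp2} and continuity.
\end{proof}

The following observation will provide our examples.

\begin{lemma}\label{lem:small}
Fix $T$, and let $y^0\to u$, where $\bar u=0$. Then the trajectories converge to the constant path $u$, and their covectors converge to the covector of that path, uniformly in time and in the control.
\end{lemma}

\begin{proof}
We have $0\le y_i(t)-y_i^0\le m_0(e^T-1)$ and $m_0\to0$. The second claim follows from \eqref{cov} and Gronwall's inequality.
\end{proof}

\section{Final cost with any number of agents and any control bound}\label{sec:final}

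This section concerns Problem~\ref{pb:final}. We denote by $Y$ the optimal value of $y(T)$.

\subsection{Structure of the optimal controls}

We begin with the last phase of a staircase.

\begin{lemma}[Full-strength phase]\label{lem:fs}
Let $t_0<T$, $z=y(t_0)$ and $S=\bar z\int_0^{T-t_0}e^{\theta t}dt$. Define
\begin{equation}\label{water}
Z_i=\min\{z_i+S,\max\{z_i,L\}\},\qquad\text{with $L$ such that }\sum_i(Z_i-z_i)=(N-M)S .
\end{equation}
Among the controls of full strength on $[t_0,T]$, the minimum of $|y(T)|$ is attained exactly when $y(T)=Z$. This state is reached by the constant control $a=\one-(Z-z)/S$. If $z$ is ordered, so is $Z$. If $Z$ is ordered, then $\ip aZ=\ip wZ$.
\end{lemma}

\begin{proof}
The sum in \eqref{water} increases continuously from $0$ to $NS$ with $L$, so $L$ exists. The vector $a$ lies in $[0,1]^N$ and has sum $M$. Moreover $a_i=1$ if $Z_i>L$, and $a_i=0$ if $Z_i<L$. Hence every $a'\in A$ with sum $M$ satisfies
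\[
\ip{a-a'}{Z}=\sum_i(a_i-a_i')(Z_i-L)\ge0 .
\]
Under a full-strength control, $m(t)=\bar ze^{\theta(t-t_0)}$. The final state is then $Z'=z+S(\one-a')$, where $a'=S^{-1}\int_{t_0}^Tm\alpha\,dt$ belongs to $A$ and has sum $M$. Therefore
\[
|Z'|^2-|Z|^2=|Z'-Z|^2+2S\ip{a-a'}Z\ge|Z'-Z|^2 .
\]
The last two claims hold because $Z_i$ is a nondecreasing function of $z_i$, and because for ordered $Z$ the vector $w$ also maximizes $\ip{\cdot}{Z}$ among the elements of $A$ with sum $M$.
\end{proof}

Let $\alpha^\tau$ be the staircase with switching times $\tau$ which uses, on $(\tau_n,T]$, the constant control of Lemma~\ref{lem:fs}. It is piecewise constant, and its final state $Y(\tau)$ is given explicitly by \eqref{dyn} and \eqref{water}.

The covector of a trajectory ending at $P$ is $p=P-c_P\one$, where
\begin{equation}\label{threshold}
\dot c_P=-g_P(c_P),\qquad c_P(T)=0,\qquad g_P(c)=-h(P-c\one).
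\end{equation}
For ordered $P$, Lemma~\ref{lem:lp} gives
\begin{equation}\label{g}
g_P(c)=c-\bar P+\frac1N\sum_{i\le n}w_i(P_i-c)^+ ,
\end{equation}
a nondecreasing piecewise affine function of $c$. For such $P$ and $i\le n$ we set
\begin{equation}\label{times}
\mathcal T_i(P)=
\begin{cases}
0&\text{if }g_P(0)\le0,\\[4pt]
\Big(T-\displaystyle\int_0^{P_i^+}\frac{dc}{g_P(c)}\Big)^+&\text{if }g_P(0)>0 .
\end{cases}
\end{equation}

Since each $y_i$ is nondecreasing, $|y_i(T)|\ge(y_i^0)^+$ for every control. We call the data $(y^0,T)$ \emph{exceptional} if $y^0_n\le0$ and some control achieves $y(T)=(y^0)^+$. The optimal controls are then precisely those which do so. This never happens when $M\le1$, because $y_1^0>0$.

\begin{prop}\label{prop:exc}
Suppose that $y_n^0\le0$. Put $K=N-M$, $d_i=(y_i^0)^-$, $R(s)=\sum_i(d_i-s)^+$, $m_+=\frac1N\sum_i(y_i^0)^+$, and
\[
T_-=\int_0^{d_N}\frac{N\,ds}{Nm_+-\max\{R(s),K(d_N-s)\}},\qquad T_+=\frac1\theta\ln\frac{m_+}{m_0},
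\]
with $T_+=\infty$ if $M=N$. The data are exceptional if and only if $R(0)\ge Kd_N$ and $T_-\le T\le T_+$. In that case some staircase is optimal.
\end{prop}

\begin{proof}
The proof, which constructs the staircase, is given in the Appendix.
\end{proof}

\begin{theorem}[Graded Inactivation Principle]\label{th:main}\ \\
Let $N\ge2$, $0<M\le N$ and $T>0$, and assume Hypotheses \ref{hyp1} and \ref{hyp2}.
\begin{itemize}
\item[(i)] All optimal controls for Problem~\ref{pb:final} have the same final state, and one of them is of the form $\alpha^\tau$.
\item[(ii)] If the data are not exceptional, there is exactly one $\tau$ with $0\le\tau_1\le\dots\le\tau_n\le T$ such that
\begin{equation}\label{system}
Y(\tau)\text{ is ordered}\qquad\text{and}\qquad\tau_i=\mathcal T_i(Y(\tau))\quad\text{for } i=1,\dots,n .
\end{equation}
A control is then optimal if and only if it is a staircase with these switching times and ends at $Y(\tau)$.
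\end{itemize}
\end{theorem}

\begin{proof}
By Propositions \ref{prop:suff} and \ref{prop:exc} and Lemma~\ref{lem:fs}, it suffices to prove (ii).

\smallskip\noindent\emph{Step 1: signs of the covector.}
Let $P$ be ordered, $p=P-c_P\one$ and $\tau_i=\mathcal T_i(P)$. By \eqref{times}, $0\le\tau_1\le\dots\le\tau_n\le T$.

If $g_P(0)>0$, then $g_P>0$ on $[0,\infty)$. Hence $c_P$ decreases strictly to $0$, and $\int_0^{c_P(t)}dc/g_P(c)=T-t$. Comparing with \eqref{times}, we obtain for $i\le n$
\begin{equation}\label{signs}
p_i<0\ \text{ on }[0,\tau_i),\qquad p_i>0\ \text{ on }(\tau_i,T].
\end{equation}
If $g_P(0)\le0$, then $\tau=0$. Also $c_P\le0$ on $[0,T]$, since solutions of the autonomous equation \eqref{threshold} are monotone. As $h(P)=-g_P(0)\ge0$, Lemma~\ref{lem:lp}(iii) gives $p_n\ge P_n\ge0$. If $P_n>0$, then \eqref{signs} holds again.

\smallskip\noindent\emph{Step 2: necessity.}
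We apply Step 1 to $P=Y$, which is ordered by Lemma~\ref{lem:order}. Every optimal control satisfies \eqref{max} with this covector.

Suppose that $g_Y(0)\le0$ and $Y_n=0$. By Lemma~\ref{lem:lp}(iii), $h(Y)=0$ and all entries of $Y$ are nonnegative. Thus $p\equiv Y$, and fewer than $n$ entries of $p$ are positive. If $Y_i>0$, then $\alpha_i\equiv1$ by Lemma~\ref{lem:lp}(ii), so $Y_i=y_i^0$. If $Y_i=0$, then $y_i^0\le0$. Hence $Y=(y^0)^+$ and $y_n^0\le0$, so the data are exceptional, contrary to our assumption.

Therefore \eqref{signs} holds with $\tau_i=\mathcal T_i(Y)$. For $t<\tau_n$ the entries $p_n(t),\dots,p_N(t)$ are negative, and for $t>\tau_n$ at least $n$ entries are positive. By Lemma~\ref{lem:lp}(i) and (ii), every optimal control is a staircase with switching times $\tau$. All such staircases agree before $\tau_n$, so $Y=Y(\tau)$ by Lemma~\ref{lem:fs}. Thus $\tau$ solves \eqref{system}. Any control ending at $Y(\tau)=Y$ is of course optimal.

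\smallskip\noindent\emph{Step 3: uniqueness of $\tau$.}
Let $\tau$ be any solution of \eqref{system}, and apply Step 1 to $P=Y(\tau)$. For almost every $t<\tau_n$, the vector $\alpha^\tau(t)$ is the indicator of the positive entries of $p(t)$, so \eqref{max} holds. For $t>\tau_n$ we have $p_n(t)\ge0$, and Lemma~\ref{lem:fs} gives $\ip{\alpha^\tau}{p}=\ip wp=\sigma(p)$. So $\alpha^\tau$ is extremal, and hence optimal by Proposition~\ref{prop:suff}. It follows that $Y(\tau)=Y$ and $\tau_i=\mathcal T_i(Y)$.
\end{proof}

\begin{remark}
For $M=1$ a staircase has one switching time, and we recover \cite[Theorem 5.3]{PPS}, now with uniqueness of that time and an equation for it. For $N=2$, $1<M<2$ and $y^0_2<0$, the interval $[T_-,T_+]$ is the interval $[t_0,t_1]$ of \cite[Theorem 4.11]{PPS}.
\end{remark}

\subsection{Practical criteria}

In the non-exceptional case, the switching times are obtained from $Y$ by \eqref{times}. The state $Y$ can always be found by an unconstrained concave maximization in $\R^N$.

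\begin{prop}\label{prop:dual}
The function $D(P)=2\ip P{y^0}-2Nm_0\,c_P(0)-|P|^2$ is strictly concave on $\R^N$. Its maximum is $|Y|^2$, attained at $P=Y$.
\end{prop}

\begin{proof}
Let $p=P-c_P\one$. Along any trajectory, $\frac d{dt}\ip py=m(\sigma(p)-\ip\alpha p)\ge0$. Equality holds for the control $\alpha_i=w_i1_{\{p_i>0\}}$, with the indices arranged so that $P$ is ordered. Hence
\[
\ip P{y^0}-Nm_0\,c_P(0)=\min_{\alpha\in\U_M}\ip P{y(T)} .
\]
The right side is concave in $P$, so $D$ is strictly concave. Also $D(P)\le2\ip PY-|P|^2=|Y|^2-|P-Y|^2$. Equality holds at $P=Y$, because optimal controls are extremal.
\end{proof}

Whether full control is optimal can be decided without solving an optimization problem.

\begin{theorem}[Necessary and sufficient condition for full control]\label{th:full}\ \\
Let $M<N$. Let $Z$ be given by \eqref{water} with $t_0=0$, and put $\mu=\frac1{N-M}\sum_i(1-w_i)Z_i$. Then $\U_{FS}$ contains an optimal control if and only if
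\begin{equation}\label{crit}
Z_n+(e^{\theta T}-1)\,\mu\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:fs} and Proposition~\ref{prop:suff}, $\U_{FS}$ contains an optimal control if and only if the constant control $a$ of that lemma is extremal. Its covector $p=Z-c_Z\one$ satisfies $\ip ap=\sum_iw_ip_i$, which equals $\sigma(p)$ exactly when $p_n\ge0$. So $a$ is extremal if and only if $c_Z\le Z_n$ on $[0,T]$.

By \eqref{g},
\begin{equation}\label{glin}
g_Z(c)=\theta(c-\mu)\qquad\text{for }c\le Z_n .
\end{equation}
By uniqueness of solutions, the condition is therefore equivalent to $\mu(1-e^{\theta(T-t)})\le Z_n$ on $[0,T]$. If $\mu\le0$, the left side is largest at $t=0$, which gives \eqref{crit}. If $\mu>0$, both this condition and \eqref{crit} hold, since $\mu$ is an average of $Z_n,\dots,Z_N$ and so $\mu\le Z_n$.
\end{proof}

\begin{cor}\label{cor:M1}
Let $M\le1$. For $\delta\in[0,T)$ put $E=e^{\theta(T-\delta)}$, $S=m_0e^\delta(E-1)/\theta$, and
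\[
L=m_0(e^\delta-1)+S+\max_{1\le k\le N}\frac{y_1^0+\dots+y_k^0-MS}{k},\qquad
\Phi(\delta)=(ME-N)L-Nm_0e^\delta E(E-1).
\]
Inactivation occurs if and only if $\Phi(0)>0$. In that case $\Phi$ has exactly one zero in $(0,T)$, and this zero is $\tau_1$.
\end{cor}

\begin{proof}
Without control on $[0,\delta]$ we reach $z=y^0+m_0(e^\delta-1)\one$. The number $L$ solves $\sum_i(z_i+S-L)^+=MS$. Since $0<M\le1$, this gives $z_1\le L<z_1+S$. So $L$ is the level in \eqref{water}, and $Z=Y(\delta)$ is ordered with $Z_1=L>0$. Define $\mu$ from this $Z$ as in Theorem~\ref{th:full}. Then $(N-M)\mu=Nm_0e^\delta E-ML$, and hence
\[
\Phi(\delta)=-(N-M)\big(Z_1+(E-1)\mu\big).
\]
The first claim now follows from Theorems \ref{th:main} and \ref{th:full}. For $0<\delta<T$, formula \eqref{glin} shows that $\delta=\mathcal T_1(Z)$ if and only if $\mu<0$ and $1-Z_1/\mu=E$, that is, $\Phi(\delta)=0$. Since $Y_1>0$ we have $\tau_1<T$, and Theorem~\ref{th:main}(ii) gives the second claim.
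\end{proof}

\subsection{Occurrence and benefit of Inactivation}

\begin{theorem}[Critical horizon]\label{th:horizon}\ \\
Let $M'=\min\{M,N-1\}$ and $T_*=\frac N{N-M'}\ln\frac N{M'}$.
\begin{itemize}
\item[(i)] If Inactivation occurs, then the data are not exceptional and $T-\tau_1>T_*$.
\item[(ii)] For every $T>T_*$, Inactivation occurs for some initial data.
\item[(iii)] If $M\le N-1$ and $T$ is large enough, there are non-exceptional data with $0<\tau_1<\dots<\tau_n<T$. Thus all steps of the staircase can be present.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For exceptional data, every optimal control has $\alpha_1\equiv1$, since $Y_1=y_1^0$. So the data are not exceptional and $\tau_1>0$. Then $h(Y)=-g_Y(0)<0$, which forces $Y_N<0$. Since $\bar Y>0$ and $\sum_{i<N}w_i=M'$, formula \eqref{g} gives $g_Y(c)<c+\frac{M'}N(Y_1-c)$ for $0\le c\le Y_1$. Hence
\[
T-\tau_1=\int_0^{Y_1}\frac{dc}{g_Y(c)}>\int_0^{Y_1}\frac{dc}{c+\frac{M'}N(Y_1-c)}=T_* .
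\]

For (ii) and (iii), let $u\ne0$ be ordered with $\bar u=0$, and take $y^0=u+\varepsilon\one$. We have $g_u(0)>0$, and $Y\to u$ as $\varepsilon\downarrow0$ by Lemma~\ref{lem:small}. Exceptional data have $g_Y(0)=0$. So the data are not exceptional for small $\varepsilon$, and $\tau_i\to\mathcal T_i(u)$. For (ii), take $u=(1,\dots,1,1-N)$, for which $\mathcal T_1(u)=T-T_*$. For (iii), take $u_1>\dots>u_n>0$, which is possible because $n<N$, and any $T>\int_0^{u_1}dc/g_u(c)$.
\end{proof}

For $M=1$ and $N\in\{20,50\}$ we have $T_*>3$. This accounts for the two zeros in the row $T=3$ of \cite[Table 1]{PPS}. We now determine how much can be gained by departing from full control. Let $\V_{\rm opt}$ and $\V_{FS}$ be the minima of $\V(T)$ over $\U_M$ and over $\U_{FS}$.

\begin{theorem}[Sharp bound on the gain]\label{th:gain}\ \\
Let $M<N$. For all initial data and all $T$,
\[
\V_{\rm opt}>\kappa\,\V_{FS},\qquad\text{where }\kappa=\frac{(N-M)^2}{N\sum_i(1-w_i)^2}.
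\]
The constant $\kappa$ cannot be increased. If $M$ is an integer, then $\kappa=1-M/N$.
\end{theorem}

\begin{proof}
Let $b=\one-w$, and let $\phi$ be the angle between $b$ and $\one$. Then $0<\phi<\pi/2$ and $\kappa=\cos^2\phi$. Take $Z$, $\mu$ and $a$ as in Theorem~\ref{th:full} and its proof. If $\mu\ge0$, then \eqref{crit} holds and $\V_{\rm opt}=\V_{FS}>0$. So assume $\mu<0$, and let $P=Z-\mu\one$.

The vector $P$ is ordered, $P_n\ge0$ and $\ip bP=0$. Hence $\ip{\one-\alpha}P\ge0$ for all $\alpha\in A$, with equality for $\alpha=a$. By \eqref{dyn},
\[
\ip PY\ge\ip P{y^0}=\ip PZ,\qquad\text{and so}\qquad|Y|\ge|Z|\cos\angle(P,Z).
\]
Since $P$ is a positive combination of $Z$ and $\one$, we have $\angle(P,Z)=\angle(Z,\one)-\angle(P,\one)$. Here $\angle(Z,\one)<\pi/2$ because $\bar Z>0$, and $\angle(P,\one)\ge\angle(P,b)-\phi=\pi/2-\phi$. Thus $\angle(P,Z)<\phi$, and $|Y|^2>\kappa|Z|^2$.

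For sharpness, let $u=\theta\one-b$, which is ordered and nonzero with $\bar u=0$, and let $s=|u|^2/|b|^2$. For small $\varepsilon>0$ take $y^0=u+\varepsilon\one$, and define $\delta<T$ by
\[
e^\delta=\varepsilon^{-1/2},\qquad\varepsilon^{1/2}e^{\theta(T-\delta)}=\theta s .
\]
Under full control, $\int_0^Tm\,dt\le\varepsilon e^{\theta T}/\theta=s\,\varepsilon^{(1-\theta)/2}\to0$, so $Z\to u$. The control equal to $0$ on $[0,\delta]$ and to $w$ afterwards ends at
\[
u+\varepsilon^{1/2}\one+\big(s-\varepsilon^{1/2}/\theta\big)b\ \longrightarrow\ u+sb .
\]
Finally, $\ip ub=-|u|^2$ and $|b|^2=|u|^2+N\theta^2$, so $|u+sb|^2=|u|^2N\theta^2/|b|^2=\kappa|u|^2$.
\end{proof}

\section{Optimal control for weighted integral cost}\label{sec:int}

Let $\alpha$, $y$ and $p$ be the optimal control, trajectory and covector for Problem~\ref{pb:int}. The function $r=-\dot\omega/\omega=2-\dot\varrho/\varrho$ is continuous and nondecreasing.

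\subsection{Evolution of the covectors}

By \eqref{cov}, $p_i(t)-p_j(t)=\int_t^T\omega\,(y_i-y_j)\,ds$. Lemma~\ref{lem:order} then shows that $p$ is ordered and that, for $t<T$,
\begin{equation}\label{same}
p_i(t)>p_j(t)\iff y_i(t)>y_j(t).
\end{equation}
The signs of the $p_i$ are governed by the Lipschitz function $\ell=-h(p)/\omega$, since
\begin{equation}\label{pdot}
\dot p_i=\omega\,(\ell-y_i),\qquad p(T)=0,\qquad\ell(T)=0 .
\end{equation}
For a fixed $b\in\one-A$, let $f_b=-\ip bp/(N\omega)$. These functions are $C^1$, and
\begin{equation}\label{fb}
\ell=\max_{b\in\one-A}f_b,\qquad\dot f_b=rf_b-\bar b\,\ell+\frac1N\ip by .
\end{equation}

\begin{prop}\label{prop:ell}
There is $t_1\in[0,T]$ such that $\ell$ is positive and strictly decreasing on $[0,t_1)$, and $\ell\le0$ on $[t_1,T]$.
\end{prop}

\begin{proof}
We first show that $\ell$ has no local maximum $t_0\in(0,T)$ with $\ell(t_0)>0$. Suppose that it has one, and choose $b$ with $f_b(t_0)=\ell(t_0)$. Near $t_0$ we have $f_b\le\ell\le f_b(t_0)$. Hence $\dot f_b(t_0)=0$, and both $f_b(t)-f_b(t_0)$ and $\ell(t)-\ell(t_0)$ are $o(|t-t_0|)$.

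Since $h(p(t_0))<0$, we have $p_N(t_0)<0$. By Lemma~\ref{lem:lp}(i), $b_N=1$, and $\alpha_N=0$ almost everywhere near $t_0$. All the $y_i$ are nondecreasing and $m\ge m_0$, so $\ip b{y(t)-y(t_0)}\ge m_0(t-t_0)$ for $t$ slightly larger than $t_0$. For such $t$, formula \eqref{fb} gives
\[
\dot f_b(t)=\dot f_b(t)-\dot f_b(t_0)\ge\big(r(t)-r(t_0)\big)f_b(t)+\frac{m_0}N(t-t_0)+o(t-t_0).
\]
The right side is positive, because $r$ is nondecreasing and $f_b(t)>0$. This contradicts $f_b\le f_b(t_0)$.

Now let $\ell(t)>0$ and $s<t$. If $\ell(s)\le\ell(t)$, then, since $\ell(T)=0$, the maximum of $\ell$ on $[s,T]$ would be positive and attained at an interior point. So $\ell(s)>\ell(t)$, which proves the proposition.
\end{proof}

\subsection{Optimal control for any control bound}

\begin{theorem}\label{th:int}
Let $N\ge2$, $0<M\le N$ and $T>0$, and assume Hypotheses \ref{hyp1} and \ref{hyp2}. The unique optimal control for Problem~\ref{pb:int} is a staircase. Its switching times satisfy $\{t\mid p_i(t)<0\}=[0,\tau_i)$ for $i\le n$. At almost every time it is shared among the agents according to the rule
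\begin{equation}\label{level}
\xi_i=\xi_j\ \Rightarrow\ \alpha_i=\alpha_j,\qquad\qquad \xi_i>\xi_j\text{ and }\alpha_j>0\ \Rightarrow\ \alpha_i=1 .
\end{equation}
In particular it is piecewise constant, with at most $N-1+n$ jumps.
\end{theorem}

\begin{proof}
The first implication in \eqref{level} holds because $\dot y_i=\dot y_j$ almost everywhere on $\{y_i=y_j\}$. The second follows from \eqref{same} and Lemma~\ref{lem:lp}(i). In particular $\alpha(t)$ is ordered for almost every $t$.

On $[t_1,T]$ we have $h(p)\ge0$, so $p_n\ge0$ by Lemma~\ref{lem:lp}(iii). We claim that $\alpha$ has full strength almost everywhere on this interval. Where $p_n>0$, this is Lemma~\ref{lem:lp}(ii). Let $t\in(t_1,T)$ be such that $p_n(t)=0$. By Lemma~\ref{lem:lp}(iii), $\ell(t)=0$ and $p_N(t)=0$. As $t$ is a local minimum of $p_n$, equation \eqref{pdot} gives $y_n(t)=0$, and then \eqref{same} gives $y_N(t)=0$. Almost everywhere on $\{y_N=0\}$ we have $\dot y_N=0$, that is, $\alpha_N=1$. At such times $\sum_i\alpha_i=N\ge M$, which proves the claim.

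Now let $i\le n$. On $[0,t_1]$ the function $\ell-y_i$ is strictly decreasing. By \eqref{pdot}, on this interval $p_i$ is first strictly increasing and then strictly decreasing, where either part may be absent. Since $p_i(t_1)\ge0$, there is $\tau_i\in[0,t_1]$ with $p_i<0$ on $[0,\tau_i)$ and $p_i>0$ on $(\tau_i,t_1)$. Also $p_i\ge0$ on $[\tau_i,T]$. Since $p$ is ordered, $\tau_1\le\dots\le\tau_n$. Lemma~\ref{lem:lp} on $[0,t_1]$, together with the claim, shows that $\alpha$ is a staircase with these switching times.

Finally, \eqref{level} determines $\alpha(t)$ from its total strength and from the partition of the agents into groups with equal $\xi_i$. The total strength changes at most $n$ times. By Lemma~\ref{lem:order}, the partition changes at most $N-1$ times.
\end{proof}

Rule \eqref{level} extends the equal sharing of \cite[Theorem 6.5]{PPS}, and is the analogue of the level algorithm of \cite{MC}. It remains to see when the switching times are positive.

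\begin{theorem}[Critical weight]\label{th:weight}\ \\
Let $N\ge2$ and $0<M\le N$, and consider Problem~\ref{pb:int}.
\begin{itemize}
\item[(i)] If $\dot\varrho\le\varrho$, and in particular if $\varrho(t)=e^{\rho t}$ with $\rho\le1$, then Inactivation never occurs.
\item[(ii)] If $\varrho(t)=e^{\rho t}$ with $\rho>1$ and $T$ is large enough, then Inactivation occurs for some initial data.
\item[(iii)] If $N\ge3$ and $M>1$, then for every $T$ and $\varrho$ there are initial data with $\xi_2(0)>0$ and $\tau_2>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Here $r\ge1$. For almost every $t$, the function $\ell$ is differentiable at $t$ and is touched from below at $t$ by $f_b$ with $b=\one-\alpha(t)$. By \eqref{fb},
\[
\dot\ell=(r-1+\bar\alpha)\ell+m-\frac1N\ip\alpha y .
\]
Since $\frac1N\ip\alpha y\le\bar\alpha y_1$ and $\dot y_1\le m$, we get
\[
\frac d{dt}(\ell-y_1)\ge(r-1)\ell+\bar\alpha\,(\ell-y_1).
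\]
As $y_1>0$, the right side is nonnegative wherever $\ell>y_1$. So if $\ell-y_1$ were positive at some time, it would stay positive up to $T$. But $\ell(T)-y_1(T)<0$. Hence $\ell\le y_1$ throughout, and \eqref{pdot} gives $p_1\ge0$. Thus $\tau_1=0$.

For (ii) and (iii) we take $y^0=u+\varepsilon\one$, with $u$ ordered, $\bar u=0$ and $\varepsilon>0$ small. The covector of the constant path $u$ is
\begin{equation}\label{limit}
q=Wu-c\one,\qquad W(t)=\int_t^T\omega\,ds,\qquad-\dot c=c+\frac{\sigma(q)}N,\qquad c(T)=0 .
\end{equation}
By Lemma~\ref{lem:small} and Theorem~\ref{th:int}, if $i\le n$ and $q_i(0)<0$, then $\tau_i>0$ for small $\varepsilon$.

(ii) Take $u=(N-1,-1,\dots,-1)$ and $\gamma=w_1/N$. From $\sigma(q)\ge w_1q_1$ we get $-\dot c\ge(1-\gamma)c+\gamma u_1W$. Integrating,
\[
\frac{c(0)}{u_1W(0)}\ge\gamma\int_0^Te^{(1-\gamma)t}\,\frac{W(t)}{W(0)}\,dt .
\]
Here $\omega(t)=e^{-rt}$ with $r=2-\rho<1$, so $W(t)/W(0)\to e^{-r^+t}$ as $T\to\infty$. By Fatou's lemma, the lower limit of the right side is at least
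\[
\gamma\int_0^\infty e^{(1-r^+-\gamma)t}dt>\gamma\int_0^\infty e^{-\gamma t}dt=1 .
\]
Hence $q_1(0)<0$ for large $T$.

(iii) Take $u=(N-2,0,-1,\dots,-1)$. By \eqref{limit}, $c(t)=\frac1N\int_t^Te^{s-t}\sigma(q(s))\,ds\ge0$. If $c(0)=0$, then $\sigma(q)\equiv0$ and $c\equiv0$. This is impossible, since it would give $q_1(0)=W(0)u_1>0$. Hence $q_2(0)=-c(0)<0$, while $\xi_2(0)=\varepsilon>0$.
\end{proof}

\begin{remark}
For $M=1$ and $\varrho\equiv1$, the strategy of fastest instantaneous decrease of $\V$ is optimal \cite[Section 6]{PPS}. By (iii), this fails for some data whenever $M>1$ and $N\ge3$. An agent with positive projected velocity is then left uncontrolled although control is available.
\end{remark}

\section{Final cost with position-dependent interaction}\label{sec:kernel}

We return to system \eqref{model}, with $V=0$ and the cost $\tilde\V(T)$. The reduction of Section~\ref{sec:gen} is no longer available. However, the uniqueness of the optimal covector for $\psi\equiv1$ allows a perturbation argument.

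\begin{theorem}[Stability of the staircase]\label{th:stable}\ \\
Let $(x^0,v^0)$ and $T$ be non-exceptional data satisfying Hypotheses \ref{hyp1} and \ref{hyp2}, and let $\tau$ be given by Theorem~\ref{th:main}. Let $\psi_k\in C^1(\R^d)$ be nonnegative, with $\psi_k\to1$ and $\nabla\psi_k\to0$ locally uniformly. Let $\alpha^k\in\U_M$ minimize $\tilde\V(T)$ for the kernel $\psi_k$ and for initial data converging to $(x^0,v^0)$. Then, for every $\eta>0$ and all large $k$, the control $\alpha^k$ satisfies the conditions of Definition~\ref{def:stair} at almost every $t$ with $\min_i|t-\tau_i|\ge\eta$.
\end{theorem}

\begin{proof}
Since $\psi_k\ge0$, the quantity $\max_i|v_i|$ is nonincreasing along any trajectory. So the optimal trajectories $(x^k,v^k)$ stay in a fixed compact set. We apply the maximum principle to the cost $\frac12e^{2T}\sum_i|v_i(T)|^2$. Let $\pi_i^k$ and $\lambda_i^k$ be the covectors of $x_i$ and $v_i$, so that $\pi_i^k(T)=0$ and $\lambda_i^k(T)=e^{2T}v_i^k(T)$. The minimization condition is $\ip{\alpha^k}{\varphi^k}=\sigma(\varphi^k)$ almost everywhere, where
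\[
\varphi_i^k=\Big\langle\lambda_i^k,\ v_i^k+\frac1N\sum_j\psi_k(x_j^k-x_i^k)(v_j^k-v_i^k)\Big\rangle .
\]
By Gronwall's inequality, the states and covectors are uniformly bounded and uniformly Lipschitz.

Suppose that the conclusion fails along a subsequence. Passing to a further subsequence, we may assume that the states and covectors converge uniformly, and that $\alpha^k$ converges weakly-$*$ in $L^\infty$ to some $\alpha\in\U_M$. The state and adjoint equations are affine in the control, so the limits solve these equations for $\psi\equiv1$ and the control $\alpha$. Comparing $\alpha^k$ with any fixed control and letting $k\to\infty$ shows that $\alpha$ is optimal for Problem~\ref{pb:final}.

In the limit, $\pi\equiv0$ and $\dot\lambda_i=\lambda_i-\frac1N\sum_j(1-\alpha_j)\lambda_j$. The functions $q_i=e^{-t}\ip{\lambda_i}{\mathbf e}$ therefore solve the linear problem
\[
\dot q=-\tfrac1N\ip{\one-\alpha}{q}\,\one,\qquad q(T)=Y .
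\]
By \eqref{max}, so does $p=Y-c_Y\one$, and hence $q=p$. It follows that $\varphi_i^k\to\ip{\lambda_i}{\bar v}=mp_i$ uniformly.

Now $m\ge m_0$, and $p$ is ordered and satisfies \eqref{signs}. So for large $k$ the following holds on the compact set $\{t\mid\min_i|t-\tau_i|\ge\eta\}$: for $i\le n$, the number $\varphi_i^k(t)$ has the sign of $t-\tau_i$, and if $t<\tau_n$, then $\varphi_i^k(t)<0$ for all $i\ge n$. Lemma~\ref{lem:lp}(i) and (ii) then give the conclusion for these $k$, a contradiction.
\end{proof}

\begin{cor}\label{cor:CS}
Let $\psi\in C^1(\R^d)$ be nonnegative with $\psi(0)=1$, for instance $\psi(x)=(1+|x|^2)^{-\beta}$ with $\beta>0$. Let $N\ge2$, $0<M\le N$ and $T>T_*$. Then there are $\delta>0$ and a nonempty open set of initial data in $\R^{2Nd}$ for which every control minimizing $\tilde\V(T)$ vanishes almost everywhere on $[0,\delta]$.
\end{cor}

\begin{proof}
By Theorem~\ref{th:horizon}, choose non-exceptional data $(x^0,v^0)$ with $\tau_1>0$, and let $\delta=\tau_1/2$. As $\varepsilon\to0$, the kernels $\psi(\varepsilon\,\cdot)$ tend to $1$ and their gradients tend to $0$, locally uniformly. By Theorem~\ref{th:stable}, there are $\varepsilon>0$ and an open neighborhood $O$ of $(x^0,v^0)$ such that all optimal controls for the kernel $\psi(\varepsilon\,\cdot)$ and data in $O$ vanish on $[0,\delta]$. The map $(x,v)\mapsto(\varepsilon x,\varepsilon v)$ carries trajectories for $\psi(\varepsilon\,\cdot)$ to trajectories for $\psi$ with the same control, and it multiplies the cost by $\varepsilon^2$. The set $\varepsilon O$ therefore has the required property.
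\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:exc}]
We use the variable $s=\int_0^tm$, for which $dy/ds=\one-\alpha$ and $dt=ds/m$. Notice that $d_1\le\dots\le d_N$ and $Nm_+-R(0)=Nm_0$. The condition $R(0)\ge Kd_N$ is of the same kind as McNaughton's condition in scheduling \cite{McN}. When it holds, the denominator in $T_-$ is at least $Nm_0$.

\smallskip\noindent\emph{Necessity.}
Suppose that a control reaches $(y^0)^+$ at time $T$, and let $S=s(T)$. Each $y_i$ grows at a rate between $0$ and $1$ with respect to $s$. Hence $S\ge d_N$ and $(y_i^0)^+-y_i\ge(d_i-s)^+$. The sum $\sum_iy_i$ grows at a rate at least $K$, so $N(m_+-m)\ge K(S-s)$. Together these give
\[
N(m_+-m)\ge\max\{R(s),K(d_N-s)\}\qquad\text{for }0\le s\le d_N .
\]
Taking $s=0$ gives $R(0)\ge Kd_N$, and integrating $dt=ds/m$ gives $T\ge T_-$. Finally, $m_+=m(T)\ge m_0e^{\theta T}$ gives $T\le T_+$.

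\smallskip\noindent\emph{Sufficiency.}
The function $F(s)=R(s)-K(d_N-s)$ is convex on $[0,d_N]$, with $F(0)\ge0$ and $F(d_N)=0$. Let $s^*$ be its first zero. Then $F\le0$ on $[s^*,d_N]$. On $[0,s^*)$ the function $F$ is positive and its right derivative is negative. The latter means that fewer than $M$ indices satisfy $d_i\le s$.

Fix $s_0\in[0,s^*]$. For $s<s_0$, put $\alpha_i=1$ if $d_i\le s$, and $\alpha_i=0$ otherwise. This control is admissible, and it gives $y_i=(y_i^0)^+-(d_i-s)^+$. The controlled agents form an increasing initial segment of $\{1,\dots,n-1\}$.

If $M=N$, then $s^*=d_N$. With $s_0=s^*$ we reach $(y^0)^+$ at time $T_-$, and we stay there by using $\alpha=\one$.

Let now $M<N$. If $R(s_0)=0$, we have already reached $(y^0)^+$. Otherwise we continue with the constant control
\[
\alpha_i=1-\frac{K(d_i-s_0)^+}{R(s_0)} .
\]
It has full strength, and it is admissible because $F(s_0)\ge0$. It reaches $(y^0)^+$ at $s=s_0+R(s_0)/K$. In both cases the arrival time is
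\[
\int_0^{s_0}\frac{N\,ds}{Nm_+-R(s)}+\frac1\theta\ln\frac{Nm_+}{Nm_+-R(s_0)} .
\]
This is a continuous function of $s_0$. It equals $T_+$ at $s_0=0$. It equals $T_-$ at $s_0=s^*$, by the sign of $F$ and because $R(s^*)=K(d_N-s^*)$. So it takes the value $T$ for some $s_0$.

The controls constructed are staircases which end at $(y^0)^+$ at time $T$, and they are therefore optimal.
\end{proof}

\end{document}
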